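# A conservation law for less-is-more effects in vehicular parking games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the parking spot selection game, drivers choose between $R$ cheap on-street spots, for which they may cruise in vain, and a more expensive private lot. Kokolaki, Karaliopoulos and Stavrakakis found that cautious drivers who know only an upper bound on the demand can reach the social optimum, at a demand level that does not depend on $R$. We ask how much of this less-is-more effect survives for Bayesian drivers.

We consider a continuum of drivers, finitely many states, and information about demand that is held fixed as $R$ varies. The normalized social value of one more spot is then a function $m(R)\in[0,1]$ with $\int_0^\infty m(R)\,dR/R\le\ln\kappa$, where $\kappa$ depends only on the prices. Equality holds under complete knowledge, and also under any multiplicative noise whose reciprocal has finite mean. Conversely, on any bounded range of supplies, these constraints describe exactly the closure of the set of equilibrium saving curves, over all demand distributions and information mechanisms. It follows that the supremum $w$ of the saving per spot that can be guaranteed over a range of supplies of ratio $\Lambda$ solves $\Lambda^w=\kappa(1-w)$.

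For a given nonconstant demand and scarce supply, the best guarantee is asymptotic to an explicit constant divided by $\ln\Lambda$. With a fixed number $k\ge2$ of messages it has order $\Lambda^{-1/(k-1)}$. With finitely many drivers, the saving in any symmetric equilibrium is within $2\sqrt R$ of the continuum value.

**Keywords:** parking games, demand uncertainty, value of information, less-is-more effects

## 1. Introduction

When users compete for a scarce resource, information about the competition helps each of them to choose well, but it need not help them collectively. An operator who provides such information should know when a coarser picture would serve the users better. The operator should also know whether that advantage persists when the amount of the resource changes.

Kokolaki, Karaliopoulos and Stavrakakis [1] study the first issue for urban parking. A driver pays $1$ for one of $R$ public spots, $\beta$ for the private lot, and $\gamma$ for reaching the lot after a failed search, where $1<\beta<\gamma$. Put
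$$\delta=\gamma-\beta,\qquad \kappa=\frac{\gamma-1}{\delta}>1 .$$
If the demand is known to exceed $\sigma_0=\kappa R$, cruising consumes the whole benefit of the cheap spots. If instead drivers know only an upper bound $\bar N$ and prepare for the worst case, they reach the social optimum when the true demand is $\bar N/\kappa$.

This last value does not involve $R$. The same ignorance is therefore optimal for every supply below the demand, and each added spot yields its full benefit. The drivers in this argument, however, act on a demand that does not occur. Can a fixed source of information do the same for drivers whose beliefs are statistically correct? More generally, **how can information about demand change what a parking spot is worth?**

We show that information can move the value of spots from one supply level to another, within a total that is fixed by the prices. We also show that every redistribution respecting this total, and a pointwise bound, can be approached.

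We formulate the game for a continuum of drivers in Section 2 and restate the two benchmarks of [1] in Section 3. In Section 4 we prove the conservation law (Theorem 4.1) and its converse (Theorem 4.2), which is our main result. We then treat a given demand distribution (Theorem 4.3) and finite populations (Proposition 4.1), leaving these two proofs for the Appendix. Section 5 gives numerical results, Section 6 reviews related work, and Section 7 discusses the assumptions.

## 2. The parking game with uncertain demand

The prices are fixed throughout, and we write $\theta=1/\kappa$.

**Definition 2.1.** An *environment* is a tuple $(\Omega,\mu,N,T,\pi)$, where:

- $\Omega$ is a finite set of states, with a prior $\mu$ of full support;
- $N(\omega)>0$ is the mass of drivers seeking a spot in state $\omega$;
- $T$ is a measurable space of messages;
- the *mechanism* $\pi$ gives, for each state, the distribution $\pi(\cdot\mid\omega)$ of private messages among the drivers.

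The environment and the supply $R>0$ are common knowledge, and the environment does not vary with $R$. States may include common noise, so public announcements with finitely many values are covered. Unless stated otherwise, expectations are over $\mu$.

A strategy is a measurable map $a:T\to[0,1]$, the probability of competing for public space. Choose a measure $\nu$ that dominates every $\pi(\cdot\mid\omega)$, and let $n_t(\omega)$ be the density of $N(\omega)\pi(\cdot\mid\omega)$. The mass of competitors and their probability of success are
$$x(\omega)=\int a(t)\,n_t(\omega)\,d\nu(t),\qquad P=\min(1,R/x).$$
Let $Z\subset\mathbb R^\Omega$ be the set of all such $x$. It is convex and contains $0$ and $N$. It is compact, because the set of strategies is weak\* compact.

Competing saves $(\gamma-1)(P-\theta)$ relative to the private lot. A driver who is present and receives message $t$ has a posterior proportional to $\mu(\omega)n_t(\omega)$. Her expected gain from competing therefore has the sign of
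$$g_t=E[n_t(P-\theta)].$$
A strategy is an *equilibrium* if, almost everywhere, $a(t)=1$ when $g_t>0$ and $a(t)=0$ when $g_t<0$. Equivalently,
$$E[x'(P-\theta)]\le E[x(P-\theta)]\quad\text{for all }x'\in Z. \tag{1}$$

The expected social cost is $\beta\,EN-(\gamma-1)s$, where the *saving* is
$$s=E[\min(x,R)-\theta x]=E[x(P-\theta)].$$
In equilibrium $s=\int g_t^+\,d\nu\ge0$, and hence $Ex\le\kappa R$. A central planner would save $(1-\theta)E\min(N,R)$.

We use the potential of Beckmann et al. [3], which here is
$$\begin{aligned}\Phi_R(x)&=\int_0^x\big(\min(1,R/\xi)-\theta\big)\,d\xi\\&=\min(x,R)-\theta x+R\ln^+(x/R)\\&=\min_{0<p\le1}\big[(p-\theta)x-R\ln p\big].\end{aligned}\tag{2}$$
The minimum is attained at $p=\min(1,R/x)$. As a function of $x$, $\Phi_R$ has its unique maximum $R\ln\kappa$ at $x=\kappa R$. Define
$$V(R)=\max_{x\in Z}E\,\Phi_R(x),\qquad\text{so that}\quad 0\le V(R)\le R\ln\kappa .$$

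**Lemma 2.1.** *Equilibria exist and are the maximizers defining $V(R)$. The function $V$ has a locally Lipschitz derivative, with $-1/R\le V''(R)\le0$ almost everywhere. Every equilibrium satisfies*
$$V'(R)=-E\ln P,\qquad s=V(R)-RV'(R). \tag{3}$$

*Proof.* By the last line of (2), $\Phi_R(x)$ is jointly concave in $(x,R)$. Condition (1) is the first-order condition for maximizing $E\Phi_R$ over $Z$, which proves the first claim. Joint concavity also makes $V$ concave.

For fixed $x$,
$$\frac{\partial}{\partial R}\big[\Phi_R(x)+R\ln R\big]=1+\ln\max(x,R),$$
which is nondecreasing in $R$. Thus $V(R)+R\ln R$ is a maximum of convex functions and is convex. Together, these two facts show that $V$ is differentiable, $V'$ is nonincreasing, and $V'+\ln R$ is nondecreasing. This proves the second claim.

If $x$ is an equilibrium at $R$, the function $r\mapsto E\Phi_r(x)$ touches $V$ from below at $r=R$. Hence $V'(R)=E\ln^+(x/R)=-E\ln P$. The middle line of (2) now gives the formula for $s$. ∎

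All equilibria thus have the same saving. We call $s(R)$ the *saving curve*, with $s(0)=0$. We call $m(R)=s'(R)$ the *marginal value of a spot*.

## 3. Complete and strictly incomplete knowledge of demand

**Complete knowledge:** If all drivers learn $N$, then $x=\min(N,\kappa R)$. Hence
$$s(R)=E\big[(\min(N,R)-\theta N)^+\big],\qquad m(R)=\Pr(\theta N<R<N).$$
While $N>\sigma_0$, an added spot is worthless, because it attracts just enough cruising to cancel its benefit. This is the Pigou–Knight–Downs paradox [4]. Whatever the distribution of $N$,
$$\int_0^\infty m(R)\,\frac{dR}{R}=\ln\kappa .$$

**Strictly incomplete knowledge:** In the safety-level equilibrium of [1, 2], drivers compete with probability $\min(1,\kappa R/\bar N)$. If the true demand is $N=\theta\bar N$, then $x=R$ for every $R\le N$. The realized saving is $(1-\theta)R$, its derivative is $1-\theta$ on all of $(0,N)$, and the corresponding integral is infinite.

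## 4. Probabilistic knowledge of demand

### 4.1 The conservation law

Call an environment *balanced* if the constant function $1$ lies in the closure of the cone $\bigcup_{c>0}cZ$. Informally, some way of responding to the messages sends nearly the same positive mass of drivers to the street in every state.

**Theorem 4.1.** *In every environment the saving curve is Lipschitz, $0\le m\le1$ almost everywhere, and*
$$\int_0^\infty m(R)\,\frac{dR}{R}=\int_0^\infty s(R)\,\frac{dR}{R^2}\le\ln\kappa .$$
*Equality holds if and only if the environment is balanced. Moreover, for every $R>0$,*
$$\int_R^\infty s(r)\,\frac{dr}{r^2}=\frac{V(R)}{R}. \tag{4}$$

*Proof.* By Lemma 2.1, $s$ is locally Lipschitz and $m=-RV''\in[0,1]$. Since $0\le s(R)\le R$, we have $s(R)=\int_0^Rm$. Tonelli's theorem gives
$$\int_0^R m(r)\,\frac{dr}{r}=\frac{s(R)}{R}+\int_0^R s(r)\,\frac{dr}{r^2}. \tag{5}$$
As $s\le EN$, letting $R\to\infty$ shows that the two integrals in the theorem agree.

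By (3), $(V/R)'=-s/R^2$. Since $0\le V\le EN$, this proves (4). Finally,
$$V(R)/R=\max_{y\in Z/R}E\Phi_1(y),$$
which increases, as $R\downarrow0$, to the supremum of $E\Phi_1$ over the cone generated by $Z$. The function $E\Phi_1$ is continuous on $\mathbb R_+^\Omega$ and tends to $-\infty$ at infinity. Its maximum $\ln\kappa$ is attained only at $y\equiv\kappa$. The supremum therefore equals $\ln\kappa$ exactly when the environment is balanced. ∎

**Corollary 4.1.**

*(a) Suppose that garbling the messages strictly increases the saving at some supply. Then it strictly decreases the saving at some larger supply.*

*(b) If two balanced environments have different saving curves, each saves strictly more than the other at some supply.*

*(c) Suppose each driver observes $\varepsilon N$, where her private noise $\varepsilon>0$ has a law independent of the state and $1/\varepsilon$ has finite mean. Then the environment is balanced.*

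*Proof.* Garbling can only shrink $Z$, so it cannot increase $V$. Part (a) follows from (4) and continuity. In (b), the two continuous curves have the same finite integral against $dR/R^2$. For (c), take $a(t)=\min(1,c/t)$. As $c\downarrow0$, $x/c$ converges in every state to the mean of $1/\varepsilon$. ∎

Hence any change of the noise law in (c) that alters the saving curve must help at some supplies and harm at others. This includes removing the noise altogether.

### 4.2 All saving curves

We now show that Theorem 4.1 lists all the constraints. This remains true where complete knowledge saves nothing, so that the entire saving is a less-is-more gain. We also determine how variable the demand has to be.

For $R_1>0$ and $A\in[1,\infty]$, let $\mathcal E(R_1,A)$ be the class of environments with
$$N\ge\kappa R_1\ \text{ in every state},\qquad \frac{EN}{\exp(E\ln N)}\le A .$$
The first condition says that complete knowledge saves nothing for $R\le R_1$. The second bounds the ratio of the arithmetic to the geometric mean of demand.

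**Theorem 4.2.** *A function $s$ on $[0,R_1]$ is a uniform limit of saving curves of environments in $\mathcal E(R_1,A)$ if and only if $s(R)=\int_0^Rm$ for a measurable $m$ with values in $[0,1]$ such that*
$$J:=\int_0^{R_1}m(R)\,\frac{dR}{R}\ \le\ \ln\min\Big\{\kappa,\ A+\frac{s(R_1)}{R_1}\Big\}. \tag{6}$$
*Environments with two states suffice.*

*Proof.* **Necessity.** Consider an environment in the class. Theorem 4.1 gives $0\le m\le1$ and $J\le\ln\kappa$. Since $s\ge0$, (3) gives $V'(R)\le V(R)/R\le\ln\kappa$. Thus
$$J=V'(0+)-V'(R_1)\le\ln\kappa-V'(R_1).$$
Let $G=\exp(E\ln N)\ge\kappa R_1$, and let $P$ be the equilibrium success probability at $R_1$. By (3), Jensen's inequality, and (1) with $x'=N$,
$$G\,e^{-V'(R_1)}=\exp E\ln(NP)\le E[NP]\le\theta\,EN+s(R_1).$$
Multiplying by $\kappa/G$ gives $e^J\le A+s(R_1)/R_1$.

Uniform limits of these curves remain nondecreasing and $1$-Lipschitz. They satisfy (6) by (5) and Fatou's lemma.

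**Sufficiency.** Given $m$ satisfying (6), define the nondecreasing function
$$p(t)=\theta\exp\int_0^t m(r)\,\frac{dr}{r}\in[\theta,1],\qquad 0<t\le R_1 .$$
We build an environment with ordinary days and rare surges. Message $t$ will carry just enough risk of a surge that, in the limit, its recipient competes when her chance on an ordinary day exceeds $p(t)$.

Take $T=(0,R_1]\cup\{\varnothing\}$ and put $p(\varnothing)=p(R_1)$. Let $\nu$ have density $(1-m(t))/p(t)$ on $(0,R_1]$. This density is the derivative of $t/p(t)$, so
$$\nu((0,R])=\frac{R}{p(R)},\qquad \int_{(0,R]}p\,d\nu=R-s(R). \tag{7}$$
Give $\varnothing$ the mass $\kappa R_1-R_1/p(R_1)\ge0$, so that $\nu(T)=\kappa R_1$.

Put $b(t)=\kappa p(t)-1\ge0$. The ordinary state has probability $1-\epsilon$ and densities $n_t=1$. The surge has probability $\epsilon$ and densities $n_t=1+b(t)/\epsilon$. These densities define $N$ and $\pi$. In both states $N\ge\kappa R_1$, and by (7) and (6),
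$$EN=\kappa\int p\,d\nu=\kappa R_1\Big(e^J-\frac{s(R_1)}{R_1}\Big)\le\kappa R_1A .$$
So the environment belongs to $\mathcal E(R_1,A)$ for every $\epsilon\in(0,1)$. Denote its value function and saving curve by $V_\epsilon$ and $s_\epsilon$.

Fix $R\le R_1$. For a strategy $a$, put $\alpha=\int a\,d\nu$ and $\eta=\int ab\,d\nu$. With $\Psi(x)=\Phi_R(x)+\theta x$, the expected potential of $a$ is
$$\Phi_R(\alpha)-\theta\eta+\epsilon\big[\Psi(\alpha+\eta/\epsilon)-\Psi(\alpha)\big].$$
The function $\Psi$ is increasing and concave, vanishes at $0$, and grows logarithmically. The last term therefore lies between $0$ and $\epsilon\,\Psi(\epsilon^{-1}\int b\,d\nu)$, which tends to $0$. Hence
$$V_\epsilon(R)\longrightarrow V_0(R):=\sup_a\,[\Phi_R(\alpha)-\theta\eta].$$

Using $p=p(R)$ in (2), then the monotonicity of $p$ and (7), we get
$$\Phi_R(\alpha)-\theta\eta\le-R\ln p(R)+\int a(t)\big(p(R)-p(t)\big)\,d\nu(t)\le-R\ln p(R)+s(R).$$
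Both inequalities are equalities for $a=\mathbf 1_{(0,R]}$, for which $\alpha=R/p(R)$. Thus $V_0(R)=s(R)-R\ln p(R)$. This function is locally absolutely continuous, with derivative $-\ln p(R)$ almost everywhere. As $p$ is continuous, $V_0$ is continuously differentiable.

When differentiable concave functions converge pointwise on an open interval to a differentiable function, their derivatives converge too. By (3),
$$s_\epsilon(R)\longrightarrow V_0(R)-RV_0'(R)=s(R),\qquad 0<R<R_1 .$$
All the curves are $1$-Lipschitz, so the convergence is uniform on $[0,R_1]$. ∎

We can now quantify how much of the effect in [1] survives. For $\Lambda\ge1$, define the *guarantee* of an environment as
$$\min\{s(R)/R:\ R_1/\Lambda\le R\le R_1\}.$$
In $\mathcal E(R_1,A)$, a central planner would guarantee $1-\theta$.

**Corollary 4.2.** *The supremum of the guarantee over $\mathcal E(R_1,A)$ is the largest $w\in[0,1)$ with*
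$$\frac{\Lambda^w}{1-w}\le\min\{\kappa,\ A+w\}. \tag{8}$$
*The supremum over all environments is the solution of $\Lambda^w=\kappa(1-w)$.*

*Proof.* Let $R_0=R_1/\Lambda$. Suppose an environment in the class has guarantee $w$, and put $w_1=s(R_1)/R_1\ge w$. Since $m\le1$, we have $s(R)\ge(R-(1-w)R_0)^+$ for $R\le R_0$. By (5),
$$J\ge w_1+w\ln\Lambda+\big(-\ln(1-w)-w\big).$$
Combining this with (6) gives
$$\frac{\Lambda^w}{1-w}\le e^{-(w_1-w)}\min\{\kappa,A+w_1\}\le\min\{\kappa,A+w\},$$
where the last step uses $A+w\ge1$.

Conversely, let $w$ satisfy (8). Take $m=1$ on $[(1-w)R_0,R_0]$, $m=w$ on $(R_0,R_1]$, and $m=0$ elsewhere. Then $s(R)=wR$ on $[R_0,R_1]$ and $e^J=\Lambda^w/(1-w)$, so Theorem 4.2 applies.

For the last claim take $A=\infty$. The upper bound then uses only Theorem 4.1, which holds in every environment. ∎

Bayesian drivers can therefore approach the optimum at a single supply. Over any range with $\Lambda>1$ the guarantee stays bounded away from the optimum, however variable the demand is.

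### 4.3 A given demand distribution

The construction above chooses the demand as well as the mechanism. Now fix the distribution of $N$. Put $z=N/EN-1$ and
$$\psi(u)=\max_{X\ge0}E\,\Phi_1\big(X(1+uz)\big)\quad(0\le u\le1),\qquad B=\ln\kappa-\psi(1).$$
Let $w(\Lambda)$ be the supremum of the guarantee over environments with this demand distribution. Let $w_k(\Lambda)$ be the same supremum with at most $k$ messages.

**Theorem 4.3.** *Let $N$ be nonconstant with finitely many values, and let $\kappa R_1\le\min N$.*

*(a) We have $B>0$, $w(\Lambda)\le B/\ln\Lambda$ for all $\Lambda>1$, and*
$$\lim_{\Lambda\to\infty}w(\Lambda)\ln\Lambda=B .$$
*If $EN\le\kappa\min N$, then $B=\ln EN-E\ln N$.*

*(b) For each $k\ge2$ there is $c_k>0$, depending on $k$, $\kappa$ and the demand distribution, such that for all $\Lambda\ge1$,*
$$c_k\,\Lambda^{-1/(k-1)}\le w_k(\Lambda)\le2k\kappa\,\Lambda^{-1/(k-1)} .$$

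*Proof.* See Appendix A. ∎

At a single supply, two messages suffice, since each message can be replaced by the action it induces. Over a range of supplies, two messages guarantee only order $1/\Lambda$, whereas graded forecasts guarantee order $1/\ln\Lambda$.

### 4.4 Finitely many drivers

Suppose that $R$ and all $N(\omega)$ are positive integers. In state $\omega$, a uniformly random set of $N(\omega)$ drivers from a finite pool is active. They receive independent messages from $\pi(\cdot\mid\omega)$. As in [1], each of $K$ competitors succeeds with probability $\min(1,R/K)$. The saving is $\hat s=E[\min(K,R)-\theta K]$, with the expectation over all the randomness.

**Proposition 4.1.** *The finite game has a symmetric Bayesian equilibrium, and every such equilibrium satisfies $|\hat s-s(R)|\le2\sqrt R$.*

*Proof.* See Appendix B. ∎

The bound is uniform in the prices, the demand and the mechanism. The two games do differ: the probability $\sigma_0/N$ in Theorem 3.2 of [1] is the continuum value. For $N=2$, $R=1$ and $\theta=3/4$ it equals $2/3$, while the finite equilibrium probability is $1/2$.

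## 5. Numerical results

We use $\beta=5$ and $\gamma=7$, one of the charging schemes in [1], so that $\kappa=3$.

### 5.1 Impact of parking supply

Let $N$ be $200$ or $600$ with equal probability. One driver in five is told $N$, and the others learn nothing.

At $R=50$, complete knowledge saves nothing. Under the partial mechanism, informed drivers compete only on quiet days, and the others compete with probability $3/8$. This gives $x=(100,180)$ and $s=10/3$.

Corollary 4.1 says that this gain must be repaid at a larger supply. At $R=150$ all uninformed drivers compete, so $x=(200,480)$ and $s=110/3$. Complete knowledge saves $125/3$. Both environments are balanced, so their differences cancel exactly against $dR/R^2$.

### 5.2 Impact of demand variability

The table gives the best guarantee from Corollary 4.2, as a percentage of the planner's saving.

| | $\Lambda=1$ | $\Lambda=2$ | $\Lambda=10$ | $\Lambda=100$ |
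|---|---|---|---|---|
| $A=1.25$ | 59 | 31 | 13 | 7 |
| $A=2$ | 93 | 67 | 35 | 20 |
| $A=\infty$ | 100 | 78 | 47 | 29 |

For the demand of Section 5.1, $B=\ln(2/\sqrt3)\approx0.144$. By Theorem 4.3, no mechanism guarantees more than $9.4\%$ of the planner's saving over $6\le R\le60$.

## 6. Related work

The game and its less-is-more effect are due to Kokolaki et al. [1], who build on the safety-level analysis of Ashlagi, Monderer and Tennenholtz [2]. Meir and Parkes [5] and Sekar et al. [6] find related benefits when users are pessimistic about congestion. Arnott, de Palma and Lindsey [7] compare information regimes at a congestible facility, including their effect on the optimal capacity.

For Bayesian users, Das, Kamenica and Mirka [8] show that designed signals can reduce congestion, and Koessler, Scarsini and Tomala [9] develop the general nonatomic framework. Griesbach et al. [10] study unknown demand, with the same updating on one's own presence that we use. For affine costs in single-commodity networks, they show that full disclosure is always an optimal public signal exactly on series-parallel graphs. These works take the capacities as given.

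Our method has two close precedents. Wu, Amin and Ozdaglar [11] characterize Bayesian routing equilibria by a potential and differentiate its optimal value with respect to population sizes. Verbree and Cherukuri [12] use the fact that the equilibrium cost is the derivative of the optimal potential with respect to demand. They show that paths causing Braess's paradox at one demand must be beneficial at a lower one. Identity (4) and Corollary 4.1(a) adapt that idea to information. The bound $m\le1$, the total $\ln\kappa$ and the converse rely on the particular cost function of [1].

Gentzkow and Kamenica [13] and Kolotilin et al. [14] describe the signals for a single receiver through a set of convex functions. Theorem 4.2 is in that spirit, but concerns the equilibrium welfare of interacting receivers. Babichenko et al. [15] obtain logarithmic approximation ratios, and use a continuum of signals, when a sender does not know a single receiver's utility.

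We know of no earlier characterization of the welfare curves that information can generate as the capacity of a congestible resource varies. To our knowledge, Corollary 4.2 and Theorem 4.3 are also new.

## 7. Conclusions – Discussion

In the continuum game with Bayesian drivers, information about demand determines at which supplies an extra spot has value, while the prices bound the total. Any gain from withholding information is paid for at a larger supply. We close with three qualifications.

**A fixed mechanism:** Our bounds concern information that is not redesigned when $R$ changes, such as a sensing technology or a forecast format. They do not limit the total achieved by an operator who chooses a new mechanism for each supply.

**Extreme demand:** Theorem 4.2 describes a closure, and its construction uses rare, large surges. For a given demand distribution, Theorem 4.3 determines the best guarantee only asymptotically. We have not described the exact set of saving curves in that case.

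**Drivers' beliefs:** Our savings are averages under a correct common prior. The effect in [1] concerns one realized demand and worst-case reasoning, so there is no contradiction. Corollary 4.2 shows that no environment in our model reproduces, on average, its optimality across a range of supplies.

## Appendix A. Proof of Theorem 4.3

**Preliminaries.** Note that $Ez=0$ and that $1+uz>0$ for $u\in[0,1]$. For $u,q\in[0,1]$ consider
$$X\longmapsto E\Big[(1+qz)\Big(\min\Big\{1,\frac1{X(1+uz)}\Big\}-\theta\Big)\Big].$$
This function equals $1-\theta$ on an initial interval and then decreases strictly towards $-\theta$. It has a unique zero $X(u,q)$. The zero is continuous on $[0,1]^2$, so it lies between two positive constants. Put
$$P_{u,q}=\min\Big\{1,\frac1{X(u,q)(1+uz)}\Big\},\qquad d(u,q)=-E[zP_{u,q}],\qquad c(u,q)=X(u,q)\,d(u,q).$$
Then, for every real $q'$,
$$E\big[(1+q'z)(P_{u,q}-\theta)\big]=(q-q')\,d(u,q). \tag{9}$$

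Since $P_{u,q}$ is a nonincreasing function of $z$, we have $d\ge0$, with equality only if $P_{u,q}$ is constant. That constant would be $\theta$, forcing $X(1+uz)\equiv\kappa$. Hence $d(u,q)>0$ whenever $u>0$.

By the first-order condition, the maximum defining $\psi(u)$ is attained only at $X=X(u,u)$, where $\theta X=E\min\{1,X(1+uz)\}$. This identity, (2) and the envelope theorem give
$$X(u,u)\le\kappa,\qquad \psi(u)=-E\ln P_{u,u},\qquad \psi'(u)=-c(u,u). \tag{10}$$
So $\psi$ is continuously differentiable, with $\psi'<0$ on $(0,1]$. As $\psi(0)=\ln\kappa$, we get $B>0$.

If $EN\le\kappa\min N$, then $\kappa(1+z)\ge1$ in every state, and so $X(1,1)=\kappa$. By (10), $B=-E\ln(1+z)=\ln EN-E\ln N$.

**Linear mechanisms.** Take a measure $\nu$ of total mass $M\le\min N$ and *slopes* $q(t)\in[0,1]$, and set $n_t=1+q(t)z$. Since $n_t=1-q(t)+q(t)N/EN\le N/M$, these messages use at most $N$ drivers. The remaining drivers receive a null message. Their mass is
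$$(EN-M)(1+q_\varnothing z),\qquad q_\varnothing=\frac{EN-\int q\,d\nu}{EN-M}\ge1 .$$
Against success probabilities $P_{u,q}$, identity (9) shows that competing yields a nonnegative gain for slopes at most $q$. It yields a nonpositive gain for slopes at least $q$, including the null message.

**Upper bound in (a).** In any environment, drivers may ignore their messages and compete with probability $R_1X(1,1)/EN\le1$. Hence $V(R_1)\ge R_1\psi(1)$. If the guarantee is $w$, then (4) gives
$$w\ln\Lambda\le\int_{R_1/\Lambda}^{R_1}s(R)\,\frac{dR}{R^2}\le\ln\kappa-\psi(1)=B .$$

**Lower bound in (a).** Fix $0<B'<B$. Choose a continuous, compactly supported $f\ge0$ on $[0,\infty)$ with $f=B'$ on $[0,1]$ and $\int f<B$. Define $h$ by
$$\psi(h(\tau))=\psi(1)+\int_0^\tau f .$$
Then $h$ is nonincreasing and bounded away from $0$. Its derivative $h'=-f/c(h,h)$ is bounded and uniformly continuous.

Put $L=\ln\Lambda$ and $M=\kappa R_1$. Use the linear mechanism with Lebesgue measure on $(0,M]$ and the nondecreasing slopes
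$$q(t)=h\big(L^{-1}\ln(M/t)\big).$$
Suppose that exactly the drivers with messages $t\le\xi$ compete, where $\xi\in(0,M]$. Write $\tau=L^{-1}\ln(M/\xi)$ and $q=q(\xi)=h(\tau)$. Then $x=\xi(1+uz)$, where
$$u=\frac1\xi\int_0^\xi q(t)\,dt=\int_0^\infty h(\tau+y/L)\,e^{-y}\,dy .$$
At the supply $R(\xi)=\xi/X(u,q)$, the success probabilities are $P_{u,q}$. By (9) the strategy is an equilibrium there, and
$$s(R(\xi))/R(\xi)=(q-u)\,c(u,q).$$

The function $R(\xi)$ is continuous and tends to $0$ with $\xi$. Also $R(M)\ge R_1$, because $Ex\le\kappa R$ in equilibrium. So every $R\in[R_1/\Lambda,R_1]$ equals $R(\xi)$ for some $\xi$. Since $X$ is bounded away from $0$, the corresponding $\tau$ lies in $[0,1+O(1/L)]$.

As $L\to\infty$, uniformly in $\tau\ge0$,
$$L(q-u)=\int_0^\infty L\big[h(\tau)-h(\tau+y/L)\big]e^{-y}\,dy=-h'(\tau)+o(1).$$
Since $c$ is uniformly continuous, $L\,s(R)/R=f(\tau)+o(1)=B'+o(1)$ uniformly on the range. Letting $B'\uparrow B$ completes (a).

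**Upper bound in (b).** Take $\nu$ to be counting measure and put $M_t=En_t$. Suppose the guarantee is $w>0$. For each $R$ in the range, $s(R)=\sum_tg_t^+$, so some message has $g_t\ge wR/k$. All its recipients compete, and therefore
$$wR/k\le g_t\le M_t\le Ex\le\kappa R .$$
The intervals $[\theta M_t,\,kM_t/w]$, each of ratio $k\kappa/w$, thus cover the range. The message with the largest $M_t$ has $\theta M_t\ge\theta EN/k\ge R_1/k$. The other intervals must then cover $[R_1/\Lambda,R_1/k)$, which gives $\Lambda/k\le(k\kappa/w)^{k-1}$. The bound follows from $k^{1/(k-1)}\le2$.

**Lower bound in (b).** Put $\lambda=\Lambda^{1/(k-1)}$. For $1\le j\le k$, put $q_j=(j-1)/(k-1)$ and $r_j=R_1\lambda^{j-k}$. Let
$$\Delta=\min_{j<k}\big(\psi(q_j)-\psi(q_{j+1})\big)>0,\qquad \rho=\min(1,\Delta/2)/k .$$
Use the linear mechanism with messages $j=1,\dots,k-1$ of slope $q_j$ and mass $M_j=\rho r_j$. Their total mass is at most $R_1\le\min N$. With the null message, there are $k$ messages.

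Fix $j<k$. At supply $\theta M_j$, let only the recipients of message $j$ compete, with probability $\theta X(q_j,q_j)\le1$. This shows that
$$V(\theta M_j)/(\theta M_j)\ge\psi(q_j).$$
At supply $r_j$, use $p=P_{q_{j+1},q_{j+1}}$ in (2), state by state. By (9), messages of slope at least $q_{j+1}$ contribute nothing positive to $E[x(p-\theta)]$. With (10),
$$\frac{V(r_j)}{r_j}\le\psi(q_{j+1})+\frac{M_1+\dots+M_j}{r_j}\le\psi(q_j)-\frac\Delta2 .$$
By (4) and the monotonicity of $s$,
$$\frac\Delta2\le\int_{\theta M_j}^{r_j}s(R)\,\frac{dR}{R^2}\le\frac{s(r_j)}{\theta\rho r_j}.$$
For $R\in[r_j,r_{j+1}]$ it follows that $s(R)/R\ge\theta\rho\Delta/(2\lambda)$. These intervals cover the range, so we may take $c_k=\theta\rho\Delta/2$. ∎

## Appendix B. Proof of Proposition 4.1

**Existence.** Fix a state and a symmetric strategy with expected number of competitors $x\in[0,N]$. Let $K\sim\mathrm{Bin}(N,x/N)$ and $K'\sim\mathrm{Bin}(N-1,x/N)$, and write $E_x$ for expectation over these variables. A competing driver succeeds with probability
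$$\hat P(x)=E_x\min\{1,R/(1+K')\},\qquad\text{and}\qquad x\hat P(x)=E_x\min(K,R).$$
The function $\hat P$ is continuous and nonincreasing, so $\hat\Phi(x)=\int_0^x(\hat P-\theta)$ is concave. As in Lemma 2.1, the symmetric equilibria are the maximizers of $E\hat\Phi(x)$ over $Z$. In particular, they exist.

**Comparison of potentials.** Put $D(x)=\min(x,R)-E_x\min(K,R)$, which is nonnegative by Jensen's inequality. For $x\le R$,
$$D(x)=E_x(K-R)^+\le\tfrac12E_x|K-x|\le\tfrac12\sqrt R .$$
For $x\ge R$, $D(x)=E_x(R-K)^+$ is nonincreasing. Hence $0\le D\le\sqrt R/2$ everywhere.

We have $\Phi_R(x)-\hat\Phi(x)=\int_0^xD(\xi)\,d\xi/\xi$. This vanishes if $N\le R$, and otherwise is largest at $x=N$. A binomial variable with a uniformly distributed parameter is uniform on its range, so $\int_0^N\hat P=\sum_{j=1}^N\min(1,R/j)$. For $N>R$, the trapezoid bound for the convex function $1/\xi$ then gives
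$$0\le\Phi_R(x)-\hat\Phi(x)\le R\Big(\ln\frac NR-\sum_{j=R+1}^N\frac1j\Big)\le\frac12 .$$

**Comparison of savings.** Let $\hat x$ be a symmetric equilibrium of the finite game, and put $F(r)=E\Phi_r(\hat x)$. By the last bound, $\zeta:=V(R)-F(R)\in[0,\tfrac12]$. Since $F(r)+r\ln r$ is convex and $V$ is concave, for all $r>0$,
$$F(R)+F'(R)(r-R)-\big[r\ln(r/R)-r+R\big]\le F(r)\le V(r)\le V(R)+V'(R)(r-R).$$
Put $y=F'(R)-V'(R)$ and choose $r=Re^y$. This yields $R(e^y-1-y)\le\zeta$.

Now $e^y-1-y\ge y^2/2$ for $y\ge0$, and $e^y-1-y\ge y^2/(2+|y|)$ for $y\le0$. Therefore
$$-\zeta-\sqrt{2\zeta R}\le Ry\le\sqrt{2\zeta R}.$$
By (2), $F(R)-RF'(R)=E[\min(\hat x,R)-\theta\hat x]=\hat s+E\,D(\hat x)$. Together with (3), this gives
$$s(R)-\hat s=\zeta+Ry+E\,D(\hat x)\in\Big[-\sqrt R,\ \tfrac12+\tfrac32\sqrt R\Big].$$
Since $R\ge1$, the proposition follows. ∎
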